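\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ht}{\mathcal H_t}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}

\title{Optimal Stability of Heat Kernels for Virtual Persistence Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A virtual persistence diagram is a formal difference of two persistence diagrams. Fanning and Aktas constructed heat kernels on the group of such differences over a finite metric pair, and bounded the $1$-Wasserstein Lipschitz constants of the functions in the associated Hilbert spaces. We replace the Wasserstein distance in their theorem by a negative Sobolev norm and prove a matching lower bound. This determines the modulus of continuity of the unit ball, up to absolute constants, on every graph model beyond an explicit time. For the grid and complete-graph models of a digital filtration it does so at all times and all resolutions. On the grid we deduce $p$-Wasserstein stability for diagrams of bounded multiplicity in the optimal range $p\le2$. For every model and every time, we also find the best Lipschitz constant of each order, and show that the earlier constant exceeds the best one by at most the square root of a logarithm, a loss that does occur. The main tool is a log-concavity property of phase differences under the heat law.
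\end{abstract}

\section{Introduction}\label{sec:intro}

A kernel on persistence diagrams is stable when the functions it generates change little under small perturbations of a diagram. For a metric pair $(X,d,A)$, formal differences of diagrams form the group $K(X,A)$ of virtual persistence diagrams, and the $1$-Wasserstein distance extends to a translation-invariant metric $\rho$ on this group \cite{BE}. When $N=|X\setminus A|$ is finite, the characters $\chi_\theta$ of $K(X,A)$ form a torus $\T^N$. Fanning and Aktas \cite{FA} weight each character by $e^{-t\lambda(\theta)}$, where $\lambda$ is a Dirichlet energy on a graph model $H$ of $X/A$, and obtain a kernel $k_t$ with reproducing kernel Hilbert space (RKHS) $\Ht$. Their main theorem \cite[Theorem~5.2]{FA} is the estimate
\begin{equation}\label{eq:FA}
\Lip(f)\le B_t\|f\|_{\Ht},\qquad
B_t:=\Bigl(\int_{\T^N}\Lip(\chi_\theta)^2e^{-t\lambda(\theta)}\,d\mu(\theta)\Bigr)^{1/2}.
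\end{equation}
Both the metric and the constant in Equation~\eqref{eq:FA} can be improved, and this paper identifies how far.

\paragraph{Objective.}
Our first aim is to find, for each pair of virtual diagrams, how large $|f(\alpha)-f(\beta)|$ can be on the unit ball of $\Ht$. Our second aim is to compare $B_t$ with the best constant and to extend the estimate to differences of higher order. An $8$-bit image already gives $N=32640$, so we track the dependence on $N$ throughout.

\paragraph{Main Results.}
Write $Z_t=k_t(0,0)$. Let $L$ be the Laplacian of $H$, and let $\|\gamma\|_{-1}=\langle\gamma,L^{-1}\gamma\rangle^{1/2}$ be the negative Sobolev norm (Definition~\ref{def:Q}). Let $R_H$ be the largest effective resistance between a vertex and the collapsed diagonal, and let $s_{\min},s_{\max}$ be the extreme weighted degrees. The letters $C,c$ denote positive absolute constants, whose values may change from line to line.

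\begin{theorem}[Sobolev form; Lemma~\ref{lem:energy} and Theorems~\ref{thm:general}, \ref{thm:grid}, \ref{thm:complete}]\label{thm:intro-sobolev}
The inequality
\begin{equation}\label{eq:main}
|f(\alpha)-f(\beta)|\le C_*\sqrt{\frac{Z_t}{2t}}\;\|f\|_{\Ht}\,\|\alpha-\beta\|_{-1}
\end{equation}
holds for all $f\in\Ht$ and $\alpha,\beta\in K(X,A)$ in each of the following cases.
\begin{enumerate}
\item[(a)] $H$ is any graph model, $0<\eps\le1$, $t\ge C\eps^{-1}R_H\log(2N/\eps)$, and $C_*=\sqrt{1+\eps}$.
\item[(b)] $H$ is the grid model of a digital filtration, $t>0$, and $C_*=C$.
\item[(c)] $H$ is the complete graph with conductances equal to distances, $t>0$, and $C_*=C\sqrt{s_{\max}/s_{\min}}$. For digital filtrations, $s_{\max}/s_{\min}\le C$.
\end{enumerate}
Conversely, for every graph model, every $t>0$, and all $\alpha,\beta\in K(X,A)$,
\[
\sup_{\|f\|_{\Ht}\le1}|f(\alpha)-f(\beta)|\ge
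\sqrt{\frac{Z_t}{2t+\|\alpha-\beta\|_{-1}^2}}\;\|\alpha-\beta\|_{-1}.
\]
\end{theorem}

The supremum never exceeds $2\sqrt{Z_t}$. In cases (a)--(c) it is therefore comparable to
\[
\sqrt{Z_t}\,\min\bigl\{1,\ t^{-1/2}\|\alpha-\beta\|_{-1}\bigr\}
\]
for every pair of diagrams. The Sobolev norm can be much smaller than $\rho$. On the grid, moving one point a distance $r\ge2$ costs $O(\sqrt{\log r})$ instead of $r$, and creating $k$ distinct points next to the diagonal costs $O(\sqrt k)$ instead of $k$. Some hypothesis on the model or the time is necessary: Example~\ref{ex:threshold} shows that the threshold in (a) has the right order up to the logarithm.

The next result needs no such hypothesis. Let $S_{t,k}$ be the best constant for $k$-fold differences with respect to $\rho$ (Definition~\ref{def:Sk}), so that $S_{t,1}$ is the best possible replacement for $B_t$. Let $M$ be the number of edges of $H$, let $\ell_{uv}$ be their lengths, and put
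\[
\Lambda_t:=\max_{\{u,v\}\in E}\frac1{\ell_{uv}}
\Bigl(\frac1{Z_t}\int_{\T^N}|e^{i\theta_u}-e^{i\theta_v}|^2e^{-t\lambda(\theta)}\,d\mu(\theta)\Bigr)^{1/2}.
\]

\begin{theorem}[Edgewise form; Theorem~\ref{thm:edgewise}]
For every graph model, every $t>0$, and every $k\ge1$,
\[
S_{t,1}=\sqrt{Z_t}\,\Lambda_t<B_t\le15\sqrt{\log(2M)}\;S_{t,1},
\qquad
\Lambda_t^k\le\frac{S_{t,k}}{\sqrt{Z_t}}\le\sqrt{k!}\,(15\Lambda_t)^k.
\]
\end{theorem}

Thus the single number $\Lambda_t$ controls differences of all orders. The factor $\sqrt{\log(2M)}$ is attained, up to a constant, on digital grids (Example~\ref{ex:log}). On those grids the Sobolev form also yields stability in weaker Wasserstein metrics.

\begin{corollary}[Geometric form; Corollary~\ref{cor:Wp}]
In the grid model, let $\alpha,\beta$ be persistence diagrams with all multiplicities at most $m$. For $1\le p\le2$, $t>0$, and $f\in\Ht$,
\[
|f(\alpha)-f(\beta)|\le Cm^{1-1/p}\,S_{t,1}\,\|f\|_{\Ht}\,W_p(\alpha,\beta).
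\]
\end{corollary}

There is no restriction on the number of points. Neither the power of $m$ nor the range of $p$ can be improved (Example~\ref{ex:Wp}).

\subsection{Related work}

The closest results are those of Fanning and Aktas. In \cite{FA2} they extend heat kernels to infinite rank under a summability assumption and again bound the kernel distance by a multiple of $\rho$. In \cite[Section~4]{FA3} they note, for Gaussian kernels, that translation invariance reduces the best Lipschitz constant to singleton diagrams. Our identity for $S_{t,1}$ is the same elementary observation. Reverdi et al.\ \cite{RZGG} compute exact Lipschitz constants of kernel feature maps on Euclidean domains. Reininghaus et al.\ \cite{RHBK} show that nontrivial additive kernels are not $W_p$-stable for $p>1$, using diagrams of large multiplicity. Our passage from the Sobolev norm to $W_2$ is a lattice version of an inequality of Loeper for bounded densities \cite{Loeper}.

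The normalized heat measure is the Gibbs measure of the ferromagnetic XY model on $H$, and we use several methods from that subject. These include Ginibre's inequality \cite{Ginibre}, Mermin's integration by parts \cite{Mermin}, and the diamagnetic inequality \cite{BFS}. Bricmont and Fontaine \cite{BF} bound the tail of the phase difference across an edge in terms of its coupling. Lemma~\ref{lem:subgauss} applies to any two vertices and works at the scale of the actual variance. It belongs to the Lee--Yang tradition \cite{LS}, in which Newman \cite{Newman} obtained Gaussian bounds for the magnetization. The proof extracts coefficients from a product of linear forms, as in Gurvits's work on permanents \cite{Gurvits}. Permanents are used to approximate XY partition functions in \cite[Appendix~A]{Miao}.

Conditioning on small gradients in order to apply the Brascamp--Lieb inequality is an idea of Newman and Wu \cite{NW}. Disertori and Mihailescu \cite[Theorem~3.3]{DM} use it on general graphs to bound two-point functions by an effective resistance, with an additive error depending on the number of edges, the weakest coupling, and the lengths in a cycle basis. Our estimates have a relative error and hold for all virtual diagrams at once. For planar models at low temperature, multiscale analysis gives finer information about the decay of correlations \cite{FS,PW}. Theorem~\ref{thm:intro-sobolev}(b) neither uses nor recovers that information. Its content is uniformity in the diagram, the resolution, and the time.

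\subsection{Contributions}

We prove that, on every weighted graph, the density of a phase difference is a log-concave function of its cosine (Lemma~\ref{lem:logconcave}). The resulting concentration inequality gives the comparison between $B_t$ and $S_{t,1}$, the bounds of higher order, and a finite-sample Lipschitz estimate for random Fourier features (Corollary~\ref{cor:rff}).

The same inequality, combined with a continuity argument in $t$, proves cases (a) and (c) of the Sobolev form. For case (b) we show that every virtual diagram on the grid bounds a flow of comparable energy on a subgraph whose size depends only on that energy (Lemmas~\ref{lem:transport} and~\ref{lem:local}). This removes the dependence on the resolution.

\subsection{Organization}

Section~\ref{sec:background} fixes notation and states the classical results we use.

Section~\ref{sec:phases} studies phase differences under the heat law.

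Section~\ref{sec:lip} proves the edgewise form and applies it to random features.

Section~\ref{sec:sobolev} proves the Sobolev and geometric forms.

Section~\ref{sec:examples} gives the examples that establish sharpness, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Background and notation}\label{sec:background}

We recall the construction of \cite{FA} and express both metrics in terms of flows. We write $a\asymp b$ when $ca\le b\le Ca$.

\subsection{Virtual persistence diagrams}

Let $V=X/A$ be finite, with basepoint $o=[A]$ and $N=|V|-1\ge1$. It carries the metric $\overline d_1$ induced by $\min\{d(x,y),\,d(x,A)+d(y,A)\}$. Giving $o$ the multiplicity $-\sum_{v\ne o}\gamma_v$, we identify
\[
K(X,A)=\Bigl\{\gamma\in\Z^V:\sum_{v\in V}\gamma_v=0\Bigr\}.
\]
For $u,v\in V$, put $b_{uv}=\mathbf 1_u-\mathbf 1_v$. For ordinary diagrams, $W_p(\alpha,\beta)$ is the minimum of $(\sum_id(x_i,y_i)^p)^{1/p}$ over matchings $(x_i,y_i)$, in which points of $A$ may be used freely. One has $\rho(\alpha-\beta,0)=W_1(\alpha,\beta)$.

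\begin{definition}
A \emph{graph model} is a connected graph $H=(V,E,w)$ with conductances $w_e>0$, such that the edge lengths $\ell_{uv}=\overline d_1(u,v)$ induce $\overline d_1$ as the path metric. We write $M=|E|$ and $s_v=\sum_{e\ni v}w_e$. The \emph{intrinsic model} is the complete graph with $w_{uv}=\overline d_1(u,v)$.
\end{definition}

We allow parallel edges, since merging them and adding their conductances does not change the kernel. Each edge $e=(u,v)$ is given an orientation, and $b_e=b_{uv}$.

\subsection{Heat kernels}

The characters are $\chi_\theta(\gamma)=e^{i\langle\gamma,\theta\rangle}$, where $\theta\in(\R/2\pi\Z)^V$ and $\theta_o=0$. Let $\Theta_{uv}\in(-\pi,\pi]$ represent $\theta_u-\theta_v$, and let $\mu$ be the Haar probability measure. Then
\[
\lambda(\theta)=2\sum_{e\in E}w_e(1-\cos\Theta_e),\qquad
k_t(\alpha,\beta)=\int_{\T^N}\chi_\theta(\alpha-\beta)\,e^{-t\lambda(\theta)}\,d\mu(\theta).
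\]
The \emph{heat law} is the probability measure $\Prob_t=Z_t^{-1}e^{-t\lambda}\mu$. Expectations and $L^q$ norms refer to it unless stated otherwise. The edgewise formula for characters \cite[Corollary~3.5]{FA} gives
\begin{equation}\label{eq:B}
B_t^2=Z_t\,\E\max_{e\in E}\Theta_e^2/\ell_e^2.
\end{equation}
For real coefficients $a_i$, the reproducing property gives
\begin{equation}\label{eq:functional}
\sup_{\|f\|_{\Ht}\le1}\Bigl|\sum_ia_if(\alpha_i)\Bigr|
=\Bigl\|\sum_ia_ik_t(\cdot,\alpha_i)\Bigr\|_{\Ht}
=\sqrt{Z_t}\,\Bigl\|\sum_ia_i\chi_\theta(\alpha_i)\Bigr\|_{L^2}.
\end{equation}
In particular,
\begin{equation}\label{eq:delta}
\sup_{\|f\|_{\Ht}\le1}|f(\alpha)-f(\beta)|=\sqrt{Z_t}\,\delta_t(\alpha-\beta),
\qquad
\delta_t(\gamma):=\|\chi_\theta(\gamma)-1\|_{L^2}.
\end{equation}
Note that $\delta_t(\gamma)^2=2-2\,\E\cos\langle\gamma,\theta\rangle\le4$, and that $\delta_t(\gamma)$ is continuous in $t$.

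\subsection{Prerequisite potential theory}

A \emph{flow} is a vector $j\in\R^E$, whose entries change sign when an edge is reversed. Its boundary is $\partial j=\sum_ej_eb_e$ and its energy is $\D(j)=\sum_ej_e^2/w_e$. Routing matched pairs along shortest paths, and conversely decomposing a flow into paths and cycles, gives
\begin{equation}\label{eq:rho}
\rho(\gamma,0)=\min\Bigl\{\sum_e\ell_e|j_e|:j\in\Z^E,\ \partial j=\gamma\Bigr\}.
\end{equation}

\begin{definition}\label{def:Q}
The \emph{negative Sobolev norm} of $\gamma\in K(X,A)$ is given by
\[
\|\gamma\|_{-1}^2=Q(\gamma):=\min\{\D(j):j\in\R^E,\ \partial j=\gamma\}.
\]
Thus $Q(b_{uv})$ is the effective resistance between $u$ and $v$, and $R_H=\max_vQ(b_{vo})$.
\end{definition}

Let $\mathcal E(h)=\langle h,Lh\rangle=\sum_{(u,v)\in E}w_{uv}(h_u-h_v)^2$, and let $h$ solve $Lh=\gamma$ with $h_o=0$. By Thomson's principle \cite[Chapter~2]{LP}, the minimum is attained at the \emph{electrical flow} $J_{uv}=w_{uv}(h_u-h_v)$, and $Q(\gamma)=\langle\gamma,h\rangle=\mathcal E(h)$. Cauchy--Schwarz gives $\gamma_v^2\le s_v\sum_{e\ni v}J_e^2/w_e$, so
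\begin{equation}\label{eq:Qlower}
\sum_{v\in V}\gamma_v^2/s_v\le2Q(\gamma).
\end{equation}

\subsection{Prerequisite inequalities}

We use the following published results.
\begin{enumerate}
\item[(F1)] \emph{Ginibre's inequality} \cite{Ginibre}. Suppose $\eta\in\T^m$ has density proportional to $\exp(\sum_aJ_a\cos\langle a,\eta\rangle)$, a finite sum over $a\in\Z^m$ with $J_a\ge0$. For each $a'\in\Z^m$, the mean of $\cos\langle a',\eta\rangle$ is nondecreasing in every $J_a$.
\item[(F2)] \emph{The Brascamp--Lieb inequality} \cite[Theorem~5.1]{BL}. Multiplying a nondegenerate Gaussian density by a log-concave function and renormalizing does not increase the variance of any linear functional.
\item[(F3)] A polynomial is \emph{stable} if it has no zero with all variables in the open upper half-plane. Differentiating a stable polynomial, or setting one variable to $0$, gives a stable polynomial or the zero polynomial \cite[Lemma~2.4]{Wagner}.
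\item[(F4)] For $\kappa>0$, the Fourier coefficients $I_n(\kappa)$ of $e^{\kappa\cos\eta}$ are positive, and $I_1(\kappa)/I_0(\kappa)\ge\kappa/(1+\sqrt{1+\kappa^2})\ge1-1/\kappa$ \cite{Amos}.
\item[(F5)] For positive costs $a_e$ and integer $\gamma$, the minimum of $\sum_ea_e|j_e|$ over real flows with boundary $\gamma$ is attained at an integer flow \cite[Chapter~19]{Schrijver}.
\end{enumerate}

By (F1), lowering conductances or deleting edges can only increase $\delta_t(\gamma)$. We will therefore pass to subgraphs, which may be disconnected. On such a graph we fix one phase at $0$ in each component and consider only diagrams that bound a flow. Fixing these phases does not affect $\delta_t$, because both $\lambda$ and $\chi_\theta(\gamma)$ are invariant under rotation of a component. Lemmas~\ref{lem:logconcave}--\ref{lem:energy} and~\ref{lem:convex} do not involve edge lengths, and their proofs apply in this setting unchanged.

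\subsection{Digital filtrations}

A filtration with levels $0,\dots,n$ gives the \emph{digital pair}
\[
X_n=\{x\in\Z^2:0\le x_1\le x_2\le n\},\qquad A=\{x\in X_n:x_1=x_2\},
\]
with the $\ell^1$ metric. The \emph{persistence} of $x$ is $x_2-x_1=d(x,A)$.

\begin{definition}
The \emph{grid model} $H_n$ is the nearest-neighbor graph on $X_n$, with unit conductances and with $A$ collapsed to $o$.
\end{definition}

We identify the edges of $H_n$ with those of $X_n$. Since $s_v\le4$ for $v\ne o$, Equation~\eqref{eq:Qlower} and integrality give
\begin{equation}\label{eq:mass}
1\le\sum_{v\ne o}|\gamma_v|\le\sum_{v\ne o}\gamma_v^2\le8Q(\gamma)\qquad\text{on $H_n$, for }\gamma\ne0.
\end{equation}

\section{Phase differences under the heat law}\label{sec:phases}

The energy $\lambda$ is not convex and may have many local minima. We show that a single phase difference nevertheless has a regular law.

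\subsection{Log-concavity}

\begin{lemma}\label{lem:logconcave}
For $u\ne v$ and $t>0$, the density of $\Theta_{uv}$ has the form $s\mapsto g(1-\cos s)$, where $g:[0,2]\to(0,\infty)$ is nonincreasing and log-concave.
\end{lemma}

\begin{proof}
By rotation invariance we may let all phases vary, including $\theta_o$. Write $z_x=e^{i\theta_x}$. For a large integer $m$, put $a_e=tw_e/m<1$ and
\[
F_m(\theta)=\prod_{e\in E}(1+2a_e\cos\Theta_e+a_e^2)^m>0.
\]
As $m\to\infty$, $F_m$ converges uniformly to a positive multiple of $e^{-t\lambda}$. If $\deg x$ is the number of edges at $x$, then
\[
F_m(\theta)=P(z)\prod_{x\in V}z_x^{-m\deg x},\qquad
P(z)=\prod_{e=(x,y)}(z_x+a_ez_y)^m(z_y+a_ez_x)^m.
\]
The polynomial $P$ is homogeneous. It is stable because each linear factor has positive imaginary part when the variables do.

Integrating over $\theta_x$ extracts the coefficient of $z_x^{m\deg x}$. Up to a positive constant, this is repeated differentiation followed by setting $z_x=0$. Do this for every $x\notin\{u,v\}$. The integral of $F_m$ is positive, so by (F3) the resulting homogeneous polynomial $P_2(z_u,z_v)$ is stable. Every $z\in\mathbb C\setminus(-\infty,0]$ is a ratio of two points of the upper half-plane. Hence the zeros of $P_2(z,1)$ are numbers $-r_i$ with $r_i\ge0$.

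The integral of $F_m$ equals its own modulus. With $y=1-\cos\Theta_{uv}$, it is therefore a positive multiple of
\[
\prod_i|e^{i\Theta_{uv}}+r_i|=\prod_i\bigl((1+r_i)^2-2r_iy\bigr)^{1/2}.
\]
This function of $y$ is nonincreasing and log-concave. Both properties pass to the limit $m\to\infty$, and the limit is positive.
\end{proof}

\subsection{Concentration}

Log-concavity converts a second moment into a Gaussian tail, with no dependence on the graph.

\begin{lemma}\label{lem:subgauss}
Let $u\ne v$, $t>0$, and $\sigma=\delta_t(b_{uv})$. Then
\[
\E\exp\Bigl(\frac{\Theta_{uv}^2}{200\sigma^2}\Bigr)\le2.
\]
Consequently $\Prob_t(|\Theta_{uv}|\ge s)\le2e^{-s^2/(200\sigma^2)}$ for $s\ge0$, and $\E\,\Theta_{uv}^{2k}\le k!\,(200\sigma^2)^k$ for integers $k\ge1$.
\end{lemma}

\begin{proof}
Let $p$ be the density of $|\Theta_{uv}|$ on $[0,\pi]$, and let $\tau^2=\E\,\Theta_{uv}^2$. By Lemma~\ref{lem:logconcave}, $p$ is nonincreasing. Chebyshev's inequality gives $\Prob_t(|\Theta_{uv}|\le2\tau)\ge3/4$, so $p(0)\ge3/(8\tau)$.

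Suppose that $4\tau\le\pi$. From $\tau^2\ge p(4\tau)(4\tau)^3/3$ we get
\[
p(4\tau)\le\frac3{64\tau}\le\frac{p(0)}8.
\]
Put $y(s)=1-\cos s$, so that $2s^2/\pi^2\le y(s)\le s^2/2$. Since $\log p$ is concave as a function of $y$, for $4\tau\le s\le\pi$ we have
\[
p(s)\le p(4\tau)\,8^{1-y(s)/y(4\tau)}
\le\frac3{8\tau}\,8^{-s^2/(4\pi^2\tau^2)}
\le\frac3{8\tau}\,e^{-s^2/(20\tau^2)}.
\]
If $4\tau>\pi$, this range of $s$ is empty. In both cases,
\[
\E\,e^{\Theta_{uv}^2/(40\tau^2)}
\le e^{2/5}+\frac3{8\tau}\int_0^\infty e^{-s^2/(40\tau^2)}\,ds
=e^{2/5}+\frac3{16}\sqrt{40\pi}<4.
\]
Cauchy--Schwarz gives $\E\,e^{\Theta_{uv}^2/(80\tau^2)}\le2$. The shorter arc is at most $\pi/2$ times its chord, so $80\tau^2\le20\pi^2\sigma^2\le200\sigma^2$. This proves the first claim. The others follow from Markov's inequality and from $1+x^k/k!\le e^x$ for $x\ge0$.
\end{proof}

\subsection{Flow-energy comparison}

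The next lemma bounds $\delta_t$ below by means of real flows and above by means of integer flows.

\begin{lemma}\label{lem:energy}
For $t>0$, $\gamma\in K(X,A)$, and every integer flow $j$ with $\partial j=\gamma$,
\[
\frac{Q(\gamma)}{Q(\gamma)+2t}\le\delta_t(\gamma)^2\le\frac{\D(j)}t.
\]
In particular, $\delta_t(b_e)^2\le1/(tw_e)$ for each edge $e$.
\end{lemma}

\begin{proof}
Assume $\gamma\ne0$, and write $Q=Q(\gamma)$ and $F=\E\cos\langle\gamma,\theta\rangle$. For the lower bound we follow Mermin \cite{Mermin}. Let $Lh=\gamma$ with $h_o=0$, and let $D_h$ denote differentiation on the torus in the direction $h$. Integration by parts gives
\[
QF=\E\bigl[\sin\langle\gamma,\theta\rangle\;tD_h\lambda\bigr],\qquad
\E(tD_h\lambda)^2=t\,\E D_h^2\lambda\le2t\,\mathcal E(h)=2tQ.
\]
Since $\E\sin^2\langle\gamma,\theta\rangle\le1-F^2$, Cauchy--Schwarz yields $QF^2\le2t(1-F^2)$. Hence
\[
\delta_t(\gamma)^2=2(1-F)\ge1-F^2\ge\frac Q{Q+2t}.
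\]

For the upper bound, fix a spanning forest and regard its fundamental cycles $a$ as integer flows. For $J\ge0$, give $\eta\in\T^E$ the density proportional to
\[
\exp\Bigl(\sum_e2tw_e\cos\eta_e+J\sum_a\cos\langle a,\eta\rangle\Bigr).
\]
At $J=0$ the coordinates are independent. The forest coordinates and the sums $\langle a,\eta\rangle$ together define an automorphism of $\T^E$. In these coordinates one sees that the law of $\eta$ converges to that of $(\Theta_e)_e$ as $J\to\infty$. Applying (F1) to $\cos\langle j,\eta\rangle$ gives $F\ge\prod_e\E_0\cos(j_e\eta_e)$, where $\E_0$ refers to $J=0$. By (F4), each factor lies in $[0,1]$ and
\[
1-\E_0\cos(j_e\eta_e)\le j_e^2\,\E_0(1-\cos\eta_e)\le\frac{j_e^2}{2tw_e}.
\]
Summing over the edges gives $1-F\le\D(j)/(2t)$.
\end{proof}

An integer flow cannot divide a unit of mass among several paths, so the two bounds may be far apart. Section~\ref{sec:sobolev} closes this gap.

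\section{Optimal Lipschitz bounds}\label{sec:lip}

In this section we keep the metric $\rho$ and optimize the constant.

\subsection{Edgewise identity}

\begin{definition}\label{def:Sk}
Put $\Delta_\gamma f(\alpha)=f(\alpha+\gamma)-f(\alpha)$. Let $S_{t,k}$ be the least constant such that
\[
|\Delta_{\gamma_1}\cdots\Delta_{\gamma_k}f(\alpha)|\le S_{t,k}\,\|f\|_{\Ht}\prod_{i=1}^k\rho(\gamma_i,0)
\]
for all $f\in\Ht$ and $\alpha,\gamma_1,\dots,\gamma_k\in K(X,A)$.
\end{definition}

For any probability measure on the torus and any $q\ge1$, the function $\gamma\mapsto\|\chi_\theta(\gamma)-1\|_{L^q}$ is even and subadditive. Equation~\eqref{eq:rho} therefore gives
\begin{equation}\label{eq:edge}
\sup_{\gamma\ne0}\frac{\|\chi_\theta(\gamma)-1\|_{L^q}}{\rho(\gamma,0)}
=\max_{e\in E}\frac{\|\chi_\theta(b_e)-1\|_{L^q}}{\ell_e}.
\end{equation}

\begin{theorem}[Edgewise form]\label{thm:edgewise}
For every graph model, $t>0$, and $k\ge1$,
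\begin{equation}\label{eq:Sk}
S_{t,k}=\sqrt{Z_t}\,\max_{e\in E}\Bigl(\frac{\|\chi_\theta(b_e)-1\|_{L^{2k}}}{\ell_e}\Bigr)^k.
\end{equation}
With $\Lambda_t=\max_e\delta_t(b_e)/\ell_e$, one has
\[
\Lambda_t^k\le\frac{S_{t,k}}{\sqrt{Z_t}}\le\sqrt{k!}\,(15\Lambda_t)^k,
\qquad
S_{t,1}<B_t\le15\sqrt{\log(2M)}\;S_{t,1}.
\]
\end{theorem}

\begin{proof}
By Equation~\eqref{eq:functional}, the functional $f\mapsto\Delta_{\gamma_1}\cdots\Delta_{\gamma_k}f(\alpha)$ has norm
\[
\sqrt{Z_t}\,\Bigl\|\prod_{i=1}^k(\chi_\theta(\gamma_i)-1)\Bigr\|_{L^2}
\le\sqrt{Z_t}\prod_{i=1}^k\|\chi_\theta(\gamma_i)-1\|_{L^{2k}}.
\]
This is H\"older's inequality, and it is an equality when all $\gamma_i$ coincide. Equation~\eqref{eq:edge} now gives Equation~\eqref{eq:Sk}. The bounds on $S_{t,k}$ follow from $\|\cdot\|_{L^2}\le\|\cdot\|_{L^{2k}}$, from $|\chi_\theta(b_e)-1|\le|\Theta_e|$, and from the moment bound in Lemma~\ref{lem:subgauss}.

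The inequality $|\chi_\theta(b_e)-1|\le|\Theta_e|$ is almost surely strict, so Equation~\eqref{eq:B} gives $S_{t,1}<B_t$. Finally, put $Y_e=\Theta_e^2/(200\,\ell_e^2\Lambda_t^2)$. By Jensen's inequality and Lemma~\ref{lem:subgauss},
\[
\exp\bigl(\E\max_eY_e\bigr)\le\sum_e\E\,e^{Y_e}\le2M.
\]
Thus $B_t^2\le200\log(2M)\,Z_t\Lambda_t^2$.
\end{proof}

Lemma~\ref{lem:energy} makes the constant explicit:
\begin{equation}\label{eq:Lambda}
\max_{e\in E}\frac1{\ell_e}\sqrt{\frac{Q(b_e)}{Q(b_e)+2t}}\le\Lambda_t\le\max_{e\in E}\frac1{\ell_e\sqrt{tw_e}}.
\end{equation}
The upper bound does not involve $N$. On the grid $H_n$, Equations~\eqref{eq:mass} and~\eqref{eq:Lambda} and the bound $\delta_t\le2$ give $\Lambda_t\asymp(1+t)^{-1/2}$.

\subsection{Random Fourier features}

For independent samples $\theta^{(1)},\dots,\theta^{(R)}$ from the heat law, the feature map of \cite{FA} is $\Phi_{t,R}(\alpha)=\sqrt{Z_t/R}\,(\chi_{\theta^{(r)}}(\alpha))_{r\le R}\in\mathbb C^R$. Theorem~6.6 there bounds its Lipschitz constant as $R\to\infty$. In fact a logarithmic number of samples already recovers the best constant.

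\begin{corollary}\label{cor:rff}
Let $\eps,\eta\in(0,1)$ and $R\ge C\eps^{-2}\log(2M/\eta)$. With probability at least $1-\eta$,
\[
(1-\eps)S_{t,1}^2\le\Lip(\Phi_{t,R})^2\le(1+\eps)S_{t,1}^2.
\]
\end{corollary}

\begin{proof}
The variable $Y_e=|\chi_\theta(b_e)-1|^2/\delta_t(b_e)^2$ has mean $1$, and $\E\,e^{Y_e/200}\le2$. By Bernstein's inequality \cite[Theorem~2.8.1]{Vershynin}, its empirical mean differs from $1$ by more than $\eps$ with probability at most $2e^{-c\eps^2R}$. Take a union bound over $E$, and apply Equation~\eqref{eq:edge} to the empirical measure with $q=2$.
\end{proof}

\section{Sobolev bounds}\label{sec:sobolev}

We now improve the metric. By Equation~\eqref{eq:delta}, Equation~\eqref{eq:main} is equivalent to the estimate $\delta_t(\gamma)^2\le C_*^2Q(\gamma)/(2t)$ for all $\gamma$.

\subsection{Lifting the phases}

For $0<\kappa\le\pi/3$, let $\Omega_\kappa$ be the set of $\theta$ admitting a lift $\varphi\in\R^V$, equal to $0$ at the vertices whose phase is fixed, such that $|\varphi_u-\varphi_v|<\kappa$ on every edge. On this set the energy is convex, as in \cite{NW,DM}. We also bound the contribution of the complement by a multiple of $Q(\gamma)$.

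\begin{lemma}\label{lem:convex}
For every $t>0$ and $\gamma\in K(X,A)$,
\[
\delta_t(\gamma)^2\le\frac{Q(\gamma)}{2t}\Bigl(\frac1{\cos\kappa}+CM\,\Prob_t(\Omega_\kappa^c)^{1/2}\Bigr).
\]
\end{lemma}

\begin{proof}
The lift is unique, since its increments are the $\Theta_e$. The admissible lifts form a convex symmetric set. The function $2(1-\cos s)-s^2\cos\kappa$ is convex on $(-\kappa,\kappa)$. Conditionally on $\Omega_\kappa$, the density of $\varphi$ is therefore $\exp(-t\cos\kappa\;\mathcal E(\varphi))$ times an even log-concave function. The mean of $\langle\gamma,\varphi\rangle$ is zero, so (F2) gives
\[
\E\bigl[\,|\chi_\theta(\gamma)-1|^2\mid\Omega_\kappa\bigr]
\le\E\bigl[\langle\gamma,\varphi\rangle^2\mid\Omega_\kappa\bigr]
\le\frac{Q(\gamma)}{2t\cos\kappa}.
\]

Lemmas~\ref{lem:subgauss} and~\ref{lem:energy} give $\|\chi_\theta(b_e)-1\|_{L^4}\le C(tw_e)^{-1/2}$. Let $J$ be the electrical flow of $\gamma$, and choose an integer flow $j$ by (F5) with costs $(tw_e)^{-1/2}$. Subadditivity and Cauchy--Schwarz give
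\[
\|\chi_\theta(\gamma)-1\|_{L^4}\le C\sum_e\frac{|j_e|}{\sqrt{tw_e}}
\le C\sum_e\frac{|J_e|}{\sqrt{tw_e}}\le C\sqrt{MQ(\gamma)/t}.
\]
The contribution of $\Omega_\kappa^c$ to $\delta_t(\gamma)^2$ is at most $\|\chi_\theta(\gamma)-1\|_{L^4}^2\,\Prob_t(\Omega_\kappa^c)^{1/2}$, which proves the lemma.
\end{proof}

\subsection{Arbitrary graph models}

Small variances make $\Omega_\kappa$ likely, by Lemma~\ref{lem:subgauss}. If $\Omega_\kappa$ is likely, the variances are small, by Lemma~\ref{lem:convex}. We start this cycle at large $t$ and continue it downward.

\begin{theorem}\label{thm:general}
Let $H$ be any graph model and let $0<\eps\le1$. If $t\ge t_0:=C\eps^{-1}R_H\log(2N/\eps)$, then
\begin{equation}\label{eq:general}
\delta_t(\gamma)^2\le(1+\eps)\frac{Q(\gamma)}{2t}\qquad\text{for all }\gamma\in K(X,A).
\end{equation}
\end{theorem}

\begin{proof}
Take $\kappa=\sqrt{\eps/2}$, so that $1/\cos\kappa\le1+\eps/3$. Put $x(t)=\max_v\delta_t(b_{vo})^2$. If $|\Theta_{vo}|<\kappa/2$ for all $v$, then $\theta\in\Omega_\kappa$. Lemma~\ref{lem:subgauss} gives
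\begin{equation}\label{eq:bad}
\Prob_t(\Omega_\kappa^c)\le2N\exp\Bigl(-\frac{\eps}{1600\,x(t)}\Bigr).
\end{equation}
Suppose that $t\ge t_0$ and $x(t)\le2R_H/t$. Since $M\le N^2$, the error term in the parentheses of Lemma~\ref{lem:convex} is at most $CN^{5/2}\exp(-\eps t/(6400R_H))$. This is at most $\eps/2$ if the constant in $t_0$ is large enough. Hence Equation~\eqref{eq:general} holds at this $t$, and in particular $x(t)\le R_H/t$.

The continuous function $tx(t)/R_H$ therefore takes no value in $(1,2]$ on $[t_0,\infty)$. As $t\to\infty$, Lemma~\ref{lem:energy} gives $x(t)\to0$, so the right side of Equation~\eqref{eq:bad} tends to $0$. Lemma~\ref{lem:convex} then gives $tx(t)/R_H\le1$ for all large $t$. By continuity this holds on all of $[t_0,\infty)$, and the preceding paragraph applies at every such $t$.
\end{proof}

\subsection{The grid model}

On $H_n$ the threshold in Theorem~\ref{thm:general} grows with $n$. To remove it, we show that a diagram of moderate energy needs only a small part of the grid. The first step bounds the transport cost by the energy. It counts charged annuli, in the manner of the vortex estimates of Sandier and Jerrard \cite{Sandier,Jerrard}.

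\begin{lemma}\label{lem:transport}
On $H_n$, every $\gamma\ne0$ satisfies $\rho(\gamma,0)\le e^{64Q(\gamma)}$.
\end{lemma}

\begin{proof}
Write $Q=Q(\gamma)$ and $\Sigma=\{v:\gamma_v\ne0\}\cup\{o\}$. By Equation~\eqref{eq:mass}, $|\Sigma|-1\le8Q$. All distances below are measured by $\overline d_1$. Call a scale $s=4^i$, $i\ge0$, \emph{occupied} if two points of $\Sigma$ have distance in $(s,4s]$.

Let $\Pi(s)$ be the largest size of a subset of $\Sigma$ whose mutual distances exceed $s$. Suppose $x,y\in\Sigma$ have distance in $(s,4s]$. A set whose mutual distances exceed $16s$ has at most one point within distance $s$ of $\{x,y\}$. Removing that point, if any, and adding $x,y$ shows that $\Pi(s)\ge\Pi(16s)+1$. The function $\Pi$ is nonincreasing with values in $[1,|\Sigma|]$. Treating even and odd $i$ separately, we find at most $2(|\Sigma|-1)\le16Q$ occupied scales.

At an unoccupied scale, being within distance $s$ is an equivalence relation on $\Sigma$, and distinct classes are more than $4s$ apart. Call such a scale \emph{charged} if $\gamma$ has nonzero sum on some class. Since $\gamma$ has total sum zero, we can choose that class not to contain $o$. Let $x$ be one of its points.

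For each integer $r$ with $2s\le r<3s$, the closed ball $B(x,r)$ meets $\Sigma$ exactly in this class. Because $\overline d_1(x,o)>4s$, it is an ordinary $\ell^1$ ball in $X_n$, and at most $8r+4\le24s$ edges leave it. The electrical flow through these edges sums to a nonzero integer, so its energy on them is at least $1/(24s)$. The $s$ values of $r$ give disjoint edge sets, with total energy at least $1/24$. All endpoints of these edges have distance in $[s,3s]$ from $\Sigma$. Different scales thus use different edges, and there are at most $24Q$ charged scales.

Hence some $i\le40Q$ gives a scale that is neither occupied nor charged. At that scale, move the mass of each class to one of its points, choosing $o$ in the class of $o$. This cancels $\gamma$, so
\[
\rho(\gamma,0)\le4^i\sum_{v\ne o}|\gamma_v|\le8Q\cdot4^{40Q}\le e^{64Q}.\qedhere
\]
\end{proof}

The electrical flow has small energy but large support, while an optimal transport flow has small support but possibly large energy. The second step combines the high frequencies of the former with the low frequencies of the latter.

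\begin{lemma}\label{lem:local}
Let $\gamma\ne0$ on $H_n$ and put $W=\rho(\gamma,0)$. There are a set $I\subseteq\{0,\dots,n\}$ with $|I|\le12W^3$ and a flow $j$, supported on edges with both endpoints in $I\times I$, such that $\partial j=\gamma$ and $\D(j)\le CQ(\gamma)$.
\end{lemma}

\begin{proof}
We unfold $X_n$ to the discrete torus $Y=(\Z/(2n+2)\Z)^2$. The maps
\[
\sigma_1(x_1,x_2)=(-1-x_1,x_2),\qquad\sigma_2(x_1,x_2)=(x_2,x_1)
\]
generate a group $G$ of order $8$, and every orbit meets $X_n$ exactly once. Call a function or flow on $Y$ \emph{equivariant} if it is preserved by $\sigma_1$ and negated by $\sigma_2$. Equivariant functions vanish on the diagonal. Equivariant flows vanish on the edges that join the coordinate values $-1,0$ or $n,n+1$, and every other edge of $Y$ is the image of a unique edge of $X_n$ under a unique element of $G$.

Thus functions on $X_n\setminus A$ and flows on $H_n$ correspond bijectively to equivariant functions and flows on $Y$. We denote the extension by a tilde. It commutes with $\partial$, and it multiplies the energy and the $\ell^1$ norm of a flow by $8$. The horizontal and vertical components of an equivariant flow each have sum zero, by reflection.

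Let $J$ be the electrical flow of $\gamma$, with potential $h$ and $h_o=0$. Then $\tilde J=\nabla\tilde h$ and $L_Y\tilde h=\tilde\gamma$, where $(\nabla g)_{uv}=g_u-g_v$ and $L_Y$ is the Laplacian of $Y$. Let $\iota$ be an integer flow with $\partial\iota=\gamma$ and $\|\iota\|_1=W$. The operator $P=1-L_Y/8$ is an average of translations by at most one step. Let it act on flows by the same average. It commutes with $G$, $\nabla$, and $\partial$, and it is self-adjoint with spectrum in $[0,1]$. With $r=W^2$, define
\[
\tilde j=(1-P^r)\tilde J+P^r\tilde\iota
=\frac18\nabla\sum_{i=0}^{r-1}P^i\tilde\gamma+P^r\tilde\iota.
\]
This flow is equivariant and has boundary $\tilde\gamma$, so it comes from a flow $j$ on $H_n$ with $\partial j=\gamma$.

The first term has energy at most $\|\tilde J\|_2^2=8Q(\gamma)$. At a frequency $\xi\in(-\pi,\pi]^2$ of $Y$, the multiplier of $P$ is
\[
1-\tfrac12\bigl(\sin^2(\xi_1/2)+\sin^2(\xi_2/2)\bigr)\le e^{-|\xi|^2/(2\pi^2)}.
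\]
The components of $\tilde\iota$ have no zero frequency. Since $\sum_{k\in\Z^2\setminus\{0\}}e^{-a|k|^2}\le C/a$ for all $a>0$, Parseval's identity gives
\[
\|P^r\tilde\iota\|_2^2\le\frac{\|\tilde\iota\|_1^2}{|Y|}\sum_{k\in\Z^2\setminus\{0\}}e^{-4r|k|^2/|Y|}\le\frac{CW^2}r=C.
\]
As $Q(\gamma)\ge1/8$, we conclude that $\D(j)\le CQ(\gamma)$.

Let $\Sigma\subseteq X_n$ be the set of endpoints of the edges on which $\iota\ne0$. It has at most $2W$ points and contains the off-diagonal support of $\gamma$. By the second formula for $\tilde j$, both endpoints of any edge in its support lie within $r$ steps of $G\Sigma$. The folding map $Y\to X_n$ does not increase graph distance. We may therefore take $I$ to be the set of integers in $[0,n]$ within $r$ of a coordinate of a point of $\Sigma$. Then $|I|\le4W(2r+1)\le12W^3$.
\end{proof}

\begin{theorem}\label{thm:grid}
On $H_n$, one has $\delta_t(\gamma)^2\le CQ(\gamma)/t$ for all $n\ge1$, $t>0$, and $\gamma\in K(X_n,A)$.
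\end{theorem}

\begin{proof}
Let $\gamma\ne0$ and $Q=Q(\gamma)$. Take $I$ from Lemma~\ref{lem:local}, and let $H'$ consist of the edges with both endpoints in $I\times I$. Primes will refer to $H'$. By (F1) and Lemmas~\ref{lem:transport} and~\ref{lem:local},
\[
\delta_t(\gamma)\le\delta_t'(\gamma),\qquad Q'(\gamma)\le CQ,\qquad M'\le2|I|^2\le Ce^{384Q}.
\]

We claim that $\theta\in\Omega'_{\pi/3}$ whenever $|\Theta_e|<\pi/3$ on every edge of $H'$. Let $I_1<I_2<\cdots$ be the maximal intervals of $I$. Before the diagonal is collapsed, the components of $X_n\cap(I\times I)$ are the rectangles $I_a\times I_{a'}$ with $a<a'$, which miss the diagonal, and the triangles $X_n\cap I_a^2$. In each component the unit squares generate all cycles. The oriented sum of the $\Theta_e$ around a unit square is a multiple of $2\pi$ of modulus less than $4\pi/3$, so it vanishes. Thus $\theta$ has a real lift with increments $\Theta_e$ on each component. Consecutive diagonal points of a triangle have the same phase and are joined by a path of two edges. The lift is therefore constant on the diagonal of the triangle, and we may take it to be $0$ there. This proves the claim.

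Lemmas~\ref{lem:subgauss} and~\ref{lem:energy} now give $\Prob_t'((\Omega'_{\pi/3})^c)\le2M'e^{-t/200}$. By Lemma~\ref{lem:convex},
\[
\delta_t(\gamma)^2\le\frac{CQ}t\bigl(1+e^{576Q-t/400}\bigr).
\]
This proves the theorem if $576Q\le t/400$. Otherwise $\delta_t(\gamma)^2\le4\le CQ/t$.
\end{proof}

\begin{remark}
Suppose another model on the same vertices has conductances at least $a$ times those of $H_n$, and Dirichlet form at most $a'$ times that of $H_n$. Its kernel distance at time $t$ is at most that of $H_n$ at time $at$, by (F1), and its energy $Q$ is at least $1/a'$ times that of $H_n$. So Theorem~\ref{thm:grid} holds for it with constant $Ca'/a$. This covers the eight-neighbor model of the $\ell^\infty$ metric.
\end{remark}

\subsection{The intrinsic model}

In the intrinsic model, the triangle inequality forces the random walk to mix in a bounded number of steps. As a result, electrical flows are short. In this subsection the norms $\|\gamma\|_1$ and $\|\gamma\|_2$ include the coordinate at $o$.

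\begin{lemma}\label{lem:doeblin}
In the intrinsic model of any finite metric pair, the electrical flow $J$ of $\gamma$ satisfies
\[
\|J\|_1\le36\|\gamma\|_1,\qquad Q(\gamma)\asymp\sum_{v\in V}\gamma_v^2/s_v.
\]
\end{lemma}

\begin{proof}
Let $m=|V|$, $P(u,v)=\overline d_1(u,v)/s_u$, and $T=(P+P^2)/2$. We claim that $T(u,v)\ge1/(24m)$ for all $u,v$. This is clear if $\overline d_1(u,v)\ge s_u/(4m)$. Otherwise, consider the points $x$ with $\overline d_1(u,x)\ge s_u/(2m)$. They carry at least half the mass of $P(u,\cdot)$. For each of them, the triangle inequality gives
\[
\overline d_1(x,v)\ge\tfrac12\overline d_1(u,x),\qquad
s_x\le m\,\overline d_1(u,x)+s_u\le3m\,\overline d_1(u,x).
\]
Hence $P(x,v)\ge1/(6m)$ and $P^2(u,v)\ge1/(12m)$, which proves the claim.

It follows that $T$ contracts row vectors of sum zero by the factor $23/24$ in $\ell^1$. The operators $P$ and $T$ are self-adjoint contractions for the norm $\|\eta\|_*^2=\sum_v\eta_v^2/s_v$. The bound on the spectral radius of $T$ thus gives the same contraction factor in that norm. Set
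\[
\eta=\sum_{k\ge0}\gamma\,T^k(1+P/2).
\]
Then $\|\eta\|_1\le36\|\gamma\|_1$ and $\|\eta\|_*\le36\|\gamma\|_*$. Since $(1+P/2)(1-P)=1-T$, we have $\eta(1-P)=\gamma$. Equivalently, $h_v=\eta_v/s_v$ solves $Lh=\gamma$. Hence $J_{uv}=w_{uv}(\eta_u/s_u-\eta_v/s_v)$, which gives $\|J\|_1\le\|\eta\|_1$ and $Q(\gamma)\le2\|\eta\|_*^2$. The lower bound on $Q$ is Equation~\eqref{eq:Qlower}.
\end{proof}

\begin{theorem}\label{thm:complete}
In the intrinsic model of any finite metric pair, for all $t>0$ and $\gamma\in K(X,A)$,
\[
\delta_t(\gamma)^2\le\frac{C\|\gamma\|_2^2}{t\,s_{\min}}\le2C\,\frac{s_{\max}}{s_{\min}}\,\frac{Q(\gamma)}t.
\]
For the digital pairs, $s_{\max}/s_{\min}$ is bounded by an absolute constant.
\end{theorem}

\begin{proof}
Let $J$ be the electrical flow of $\gamma\ne0$. We begin with the diamagnetic inequality. By (F4), the function
\[
s\longmapsto\int_{\T^N}\exp\Bigl(\sum_e2tw_e\cos\Bigl(\Theta_e+\frac{sJ_e}{2tw_e}\Bigr)\Bigr)\,d\mu(\theta)
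\]
is a convergent sum of exponentials $e^{i\omega s}$, $\omega\in\R$, with nonnegative coefficients. It is maximal at $s=0$, so its second derivative there is nonpositive. This says that
\[
\E\Bigl(\sum_eJ_e\sin\Theta_e\Bigr)^2\le\sum_e\frac{J_e^2}{2tw_e}\,\E\cos\Theta_e\le\frac{Q(\gamma)}{2t}.
\]

Put $\varphi_v=\Theta_{vo}$, $y=\max_v\delta_t(b_{vo})$, and $a=(ts_{\min})^{-1/2}$. Lemma~\ref{lem:subgauss} gives $\|\varphi_v\|_{L^6}\le Cy$. We have $\langle\gamma,\varphi\rangle=\sum_{(u,v)\in E}J_{uv}(\varphi_u-\varphi_v)$, and $|s-\sin s|\le|s|^3/6$ for real $s$. Therefore
\begin{equation}\label{eq:cubic}
\delta_t(\gamma)\le\|\langle\gamma,\varphi\rangle\|_{L^2}
\le\sqrt{\frac{Q(\gamma)}{2t}}+Cy^3\|J\|_1
\le C_1\bigl(a\|\gamma\|_2+y^3\|\gamma\|_1\bigr),
\end{equation}
where $C_1$ is absolute, by Lemma~\ref{lem:doeblin}.

Taking $\gamma=b_{vo}$ gives $y\le2C_1(a+y^3)$. Let $y_0=(4C_1)^{-1/2}$. If $y\le y_0$, it follows that $y\le4C_1a$. On the half-line of times where $4C_1a<y_0$, the continuous function $y$ thus never equals $y_0$. It tends to $0$ as $t\to\infty$, by Lemma~\ref{lem:energy}, so $y\le4C_1a$ on that half-line. At all other times, $y\le2\le Ca$.

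Now put $q=a\|\gamma\|_2$. Integrality gives $\|\gamma\|_1\le\|\gamma\|_2^3$, so Equation~\eqref{eq:cubic} yields
\[
\delta_t(\gamma)\le\min\{2,\ C(q+q^3)\}\le Cq.
\]
This is the first inequality, and Equation~\eqref{eq:Qlower} gives the second.

For the digital pair, $|V|\asymp n^2$ and the diameter is at most $2n$. Persistence is $1$-Lipschitz, so a ball of radius $r$ has at most $(2r+1)n$ vertices. For $n\ge8$, at least $n^2/4$ vertices therefore lie farther than $n/16$ from any given vertex. Hence $s_v\asymp n^3$ for all $v$.
\end{proof}

Together with Lemma~\ref{lem:energy} and Equation~\eqref{eq:delta}, this completes the proof of Theorem~\ref{thm:intro-sobolev}. It also shows that the choice of model matters. For a digital filtration, the intrinsic kernel distance is comparable to a truncated Euclidean distance between multiplicity vectors, regardless of where the intervals lie. The grid kernel retains their geometry.

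\subsection{Geometric corollary}

We return to the grid and compare the Sobolev norm with $W_p$. The case $p=2$ follows the displacement argument of Loeper \cite{Loeper}, with a separate estimate for points matched to the diagonal.

\begin{corollary}[Geometric form]\label{cor:Wp}
On $H_n$, let $\alpha,\beta$ be persistence diagrams with multiplicities at most $m\in\mathbb N$, and let $1\le p\le2$. Then $\|\alpha-\beta\|_{-1}\le Cm^{1-1/p}W_p(\alpha,\beta)$. Consequently, for all $t>0$ and $f\in\Ht$,
\[
|f(\alpha)-f(\beta)|\le Cm^{1-1/p}\,S_{t,1}\,\|f\|_{\Ht}\,W_p(\alpha,\beta).
\]
\end{corollary}

\begin{proof}
Let $(x_i,y_i)$ be any matching between two such diagrams, and put $\ell_i=d(x_i,y_i)$. We first show that
\begin{equation}\label{eq:loeper}
Q\Bigl(\sum_ib_{x_iy_i}\Bigr)\le Cm\sum_i\ell_i^2.
\end{equation}
Pairs with both points in $A$ contribute nothing. Since $\sqrt Q$ is a norm, we may treat separately the pairs with $y_i\in A$, those with $x_i\in A$, and the rest.

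For the first group, send each $x_i$ down its column to the diagonal. If a column has $a_q\le m$ such points of persistence $q$, the energy in that column is
\[
\sum_{q,q'}a_qa_{q'}\min\{q,q'\}\le2m\sum_qa_qq^2.
\]
The persistence of $x_i$ is at most $\ell_i$, so this suffices. The second group is symmetric.

For the third group, rematch the points to minimize $\sum_i|x_i-y_i|^2$, where $|\cdot|$ is the Euclidean norm. This at most doubles $\sum_i\ell_i^2$. Discard the pairs with $x_i=y_i$. Minimality under exchanges gives $\langle x_i-x_k,y_i-y_k\rangle\ge0$. Hence the points $z_i(s)=(1-s)x_i+sy_i$, $0\le s\le1$, satisfy
\[
|z_i(s)-z_k(s)|^2\ge(1-s)^2|x_i-x_k|^2+s^2|y_i-y_k|^2.
\]
For each $s$, a disc of radius $3$ therefore contains $z_i(s)$ for at most $Cm$ indices $i$.

Round the coordinates of $z_i(s)$ down, and split any diagonal step into two steps. This gives a path $\pi_i$ in $X_n$ from $x_i$ to $y_i$ with $\ell_i$ edges, whose midpoints lie within distance $2$ of the segment. The speed of $z_i$ is at most $\ell_i$. For $e\in\pi_i$, it thus spends time at least $1/\ell_i$ within distance $3$ of the midpoint of $e$. Integrating over $s$ gives $\sum_{i:e\in\pi_i}1/\ell_i\le Cm$. Let $j$ be the sum of the unit flows along the paths. Cauchy--Schwarz gives $j_e^2\le Cm\sum_{i:e\in\pi_i}\ell_i$, and summing over $e$ proves Equation~\eqref{eq:loeper}.

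Now take an optimal matching for $W_p=W_p(\alpha,\beta)$, ordered so that $\ell_1\ge\ell_2\ge\cdots$. For $i>m$ we have $\ell_i\le m^{-1/p}W_p$. Apply $\|b_{x_iy_i}\|_{-1}\le\ell_i$ to the first $m$ pairs and Equation~\eqref{eq:loeper} to the others:
\[
\|\alpha-\beta\|_{-1}\le\sum_{i\le m}\ell_i+C\Bigl(m\,(m^{-1/p}W_p)^{2-p}\,W_p^p\Bigr)^{1/2}\le Cm^{1-1/p}W_p.
\]
Finally, Theorem~\ref{thm:grid}, the bound $\delta_t\le2$, and Equation~\eqref{eq:mass} give $\delta_t(\gamma)\le C(1+t)^{-1/2}\|\gamma\|_{-1}$. Since $\Lambda_t\asymp(1+t)^{-1/2}$, Equation~\eqref{eq:delta} gives the last claim.
\end{proof}

\section{Examples}\label{sec:examples}

Three examples show that the main statements are sharp in the senses described in the introduction.

\begin{example}[The logarithmic loss]\label{ex:log}
On $H_n$ with $n\ge2$ and $t\ge\log N$, we have $B_t\asymp\sqrt{\log N}\,S_{t,1}$. The upper bound is Theorem~\ref{thm:edgewise}, since $M=2N$.

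For the lower bound, let $U$ be the set of points of odd persistence. It contains no edge, and $|U|\ge N/2$. Given the phases outside $U$, the phases in $U$ are independent, with densities proportional to $\exp(\kappa_v\cos(\theta_v-m_v))$ and $0\le\kappa_v\le8t$. Put $s^2=(\log N)/(16t)$, and let $q_v$ be the conditional probability that $\theta_v$ is at distance at least $s$ from $m_v$. Comparing the density at distances in $[s,2s]$ and in $[0,s]$ gives
\[
q_v\ge e^{-2\kappa_vs^2}(1-q_v)\ge(1-q_v)/N,
\]
so $q_v\ge1/(2N)$. Fix a neighbor $v'$ of each $v\in U$. Among arcs of length $2s$, the one centered at $m_v$ has the largest mass. The events $|\Theta_{vv'}|\ge s$ thus have conditional probability at least $1/(2N)$, and they are conditionally independent. One of them occurs with probability at least $1-e^{-1/4}$. Equation~\eqref{eq:B} gives $B_t^2\ge cZ_t(\log N)/t$, while $S_{t,1}^2\le Z_t/t$.
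\end{example}

\begin{example}[The Wasserstein exponents]\label{ex:Wp}
On $H_n$, let $\alpha$ consist of $k\le n$ distinct points of persistence $1$, each with multiplicity $m$. Then $W_p(\alpha,0)=(km)^{1/p}$, and $Q(\alpha)\ge km^2/8$ by Equation~\eqref{eq:mass}. For $t\ge Q(\alpha)$, Lemma~\ref{lem:energy} and Equation~\eqref{eq:Lambda} give
\[
\sup_{\|f\|_{\Ht}\le1}\frac{|f(\alpha)-f(0)|}{S_{t,1}\,W_p(\alpha,0)}\ge c\,m^{1-1/p}\,k^{1/2-1/p}.
\]
Taking $k=1$ shows that the power of $m$ in Corollary~\ref{cor:Wp} is optimal. Taking $m=1$ and $k\to\infty$ shows that the corollary fails for every $p>2$.
\end{example}

\begin{example}[The time threshold]\label{ex:threshold}
Join two vertices $o,u$ to each of $k\ge2$ further vertices by edges of unit length and conductance. Then $Q(b_{uo})=2/k$ and $1/2\le R_H\le1$. Integrating out the $k$ middle phases shows that $\Theta_{uo}$ has density proportional to $I_0(4t\cos(s/2))^k$. For fixed $t$, Laplace's method at the unique maximum $s=0$ gives
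\[
\lim_{k\to\infty}\frac{2t\,\delta_t(b_{uo})^2}{Q(b_{uo})}=\frac{I_0(4t)}{I_1(4t)}.
\]
The right side is unbounded as $t\to0$. Hence Equation~\eqref{eq:main} cannot hold on all graph models with a fixed $C_*$ unless $t/R_H$ is bounded below.
\end{example}

\section{Conclusion}\label{sec:conclusion}

In the settings of Theorem~\ref{thm:intro-sobolev}, the stability of the heat RKHS is governed by the electrical energy of a virtual persistence diagram, and the upper and lower bounds agree for every pair of diagrams. On every graph model, the best Wasserstein constants of all orders are controlled by the single edge quantity $\Lambda_t$.

The results have limitations. The absolute constants are not optimized, and the one in Theorem~\ref{thm:grid} is large. Example~\ref{ex:threshold} does not show that the logarithm in Theorem~\ref{thm:general} is needed. The Sobolev form also describes the kernel distance only up to saturation, so it does not give the rate of decay of $k_t(\gamma,0)$ when $Q(\gamma)$ is much larger than $t$.

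A natural next question is whether Lemma~\ref{lem:subgauss} extends from $b_{uv}$ to the phase of an arbitrary virtual diagram. Another is to describe $\delta_t$ on a general graph model at times below $R_H$.

\begin{thebibliography}{99}

\bibitem{Amos} D.~E. Amos, Computation of modified Bessel functions and their ratios, \emph{Math. Comp.} 28 (1974), 239--251.

\bibitem{BL} H.~J. Brascamp and E.~H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, \emph{J. Funct. Anal.} 22 (1976), 366--389.

\bibitem{BF} J. Bricmont and J.-R. Fontaine, Correlation inequalities and contour estimates, \emph{J. Stat. Phys.} 26 (1981), 745--753.

\bibitem{BFS} D. Brydges, J. Fr\"ohlich, and E. Seiler, On the construction of quantized gauge fields. I, \emph{Ann. Physics} 121 (1979), 227--284.

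\bibitem{BE} P. Bubenik and A. Elchesen, Virtual persistence diagrams, signed measures, Wasserstein distances, and Banach spaces, \emph{J. Appl. Comput. Topol.} 6 (2022), 429--474.

\bibitem{DM} M. Disertori and M. Mihailescu, Asymptotic long-range order for the XY-model on random geometric graphs, arXiv:2609.02618 (2026).

\bibitem{FA} C. Fanning and M.~E. Aktas, Reproducing kernel Hilbert spaces for virtual persistence diagrams, arXiv:2512.07282 (2025).

\bibitem{FA2} C. Fanning and M.~E. Aktas, Random walks on virtual persistence diagrams, arXiv:2603.02117 (2026).

\bibitem{FA3} C. Fanning and M.~E. Aktas, Gaussian kernels on virtual persistence diagrams, arXiv:2602.15153 (2026).

\bibitem{FS} J. Fr\"ohlich and T. Spencer, The Kosterlitz--Thouless transition in two-dimensional abelian spin systems and the Coulomb gas, \emph{Comm. Math. Phys.} 81 (1981), 527--602.

\bibitem{Ginibre} J. Ginibre, General formulation of Griffiths' inequalities, \emph{Comm. Math. Phys.} 16 (1970), 310--328.

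\bibitem{Gurvits} L. Gurvits, Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all, \emph{Electron. J. Combin.} 15 (2008), R66.

\bibitem{Jerrard} R.~L. Jerrard, Lower bounds for generalized Ginzburg--Landau functionals, \emph{SIAM J. Math. Anal.} 30 (1999), 721--746.

\bibitem{LS} E.~H. Lieb and A.~D. Sokal, A general Lee--Yang theorem for one-component and multicomponent ferromagnets, \emph{Comm. Math. Phys.} 80 (1981), 153--179.

\bibitem{Loeper} G. Loeper, Uniqueness of the solution to the Vlasov--Poisson system with bounded density, \emph{J. Math. Pures Appl.} 86 (2006), 68--79.

\bibitem{LP} R. Lyons and Y. Peres, \emph{Probability on Trees and Networks}, Cambridge University Press, 2016.

\bibitem{Miao} T. Miao, Near-linear-time sampling of the ferromagnetic Ising model at the tree uniqueness threshold, arXiv:2611.04786 (2026).

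\bibitem{Newman} C.~M. Newman, Inequalities for Ising models and field theories which obey the Lee--Yang theorem, \emph{Comm. Math. Phys.} 41 (1975), 1--9.

\bibitem{NW} C.~M. Newman and W. Wu, Gaussian fluctuations for the classical XY model, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 54 (2018), 1759--1777.

\bibitem{PW} J. Park and W. Wu, Two dimensional Villain model in the BKT phase, arXiv:2610.10083 (2026).

\bibitem{RHBK} J. Reininghaus, S. Huber, U. Bauer, and R. Kwitt, A stable multi-scale kernel for topological machine learning, \emph{Proc. CVPR} (2015), 4741--4748.

\bibitem{RZGG} J. Reverdi, S. Zhang, F. Gamboa, and S. Gratton, Lipschitz bounds for integral kernels, arXiv:2604.02887 (2026).

\bibitem{Sandier} E. Sandier, Lower bounds for the energy of unit vector fields and applications, \emph{J. Funct. Anal.} 152 (1998), 379--403.

\bibitem{Schrijver} A. Schrijver, \emph{Theory of Linear and Integer Programming}, Wiley, 1986.

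\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{Wagner} D.~G. Wagner, Multivariate stable polynomials: theory and applications, \emph{Bull. Amer. Math. Soc.} 48 (2011), 53--84.

\end{thebibliography}

\end{document}
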